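# How Many Conditional Latent Factors Can Returns Reveal?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The number of conditional factors in a panel of returns depends on the information set, and investors may know more than the econometrician. We ask how many factors returns can prove to exist, whatever investors know. Suppose that betas stay fixed for $p$ periods, that Sharpe ratios are bounded, and that spot volatility moves within a period by a factor of at most $r$. The answer is exactly $(\lceil r\rceil+1)^p-1$. Every such return process is also generated, with the same stochastic discount factor, by an economy with at most that many factors, and some processes need all of them. With $K$ portfolios and well-conditioned covariance matrices, the answer is of order $\min\{K,(\lceil r\rceil+1)^p\}$. Thus at most $\lceil r\rceil$ factors can be established when betas are unrestricted, whereas a short panel with persistent betas can reveal exponentially more factors than it has dates. We give finite-sample tests that are valid for any information set under a bound on market timing. For suitable processes, a single window of order $\log K$ dates establishes a number of factors proportional to $K$.

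**Keywords:** Number of Factors, Conditioning Information, Partial Identification, Short Panel, Leverage Effect, Stochastic Discount Factor.

## 1 Introduction

Economic agents act on information that the researcher observes only in part. In asset pricing, this gap affects even the count of systematic risks. If investors know that exposures have shifted and the researcher does not, the shift appears in the data as an additional factor.

Gagliardini and Ma (2026), henceforth GM, identify the number of conditional latent factors as the rank of the conditional variance of $K$ managed portfolio returns. They leave the dynamics of betas unrestricted and assume that observed predictors deliver the investors' conditional moments. In U.S. equities, they need 7 to 13 factors to explain 80% of the systematic variance. Without the assumption on predictors, the rank is only an upper bound on the investors' count. This is a version of the critique of Hansen and Richard (1987). It resembles the inflation of the factor count by neglected breaks in loadings (Breitung and Eickmeier (2011)).

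The usual way to avoid specifying investors' information is to hold betas fixed over a short window (Lewellen and Nagel (2006)). Zaffaroni (2025) and Fortin, Gagliardini and Scaillet (2023) develop inference on the number of latent factors in that setting. Their methods require fewer factors than dates. The restriction seems unavoidable, because $p$ return vectors span at most $p$ dimensions.

This paper studies the lower bound: how many factors must be present in every economy that generates the observed returns without offering investors very high Sharpe ratios? We find that the number of dates is not the limit.

An example with two dates conveys the idea. At the first date, only the market moves. At the second date, one industry moves if the market rose, and another moves if it fell. Each sample has rank two. However, the betas were set before the first date, and investors who knew from them which industry would move could time the market perfectly. The factor space must therefore contain both industries, and there are three factors. The betas have to accommodate histories that did not occur.

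We make two contributions. The first concerns identification. Let $r$ bound the ratio of highest to lowest spot volatility within a period. The largest number of factors that returns can establish is $(\lceil r\rceil+1)^p-1$ (Theorem 1). The upper bound is free of $K$ and matches the entire law of returns and predictors. Up to a constant, and up to the trivial bound $K$, it is attained by stationary processes whose conditional variance is arbitrarily close to the identity (Theorem 2).

The second contribution concerns inference. We bound the cross-sectional fit that any volatility forecast can achieve in a $k$-factor economy (Proposition 3). We then show that of order $\log K$ dates are necessary, and for suitable processes sufficient, to establish a number of factors proportional to $K$ (Theorem 4). To our knowledge, neither the ceiling nor the possibility of testing for more factors than dates has been noted before.

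Our proofs draw on several literatures. The upper bound couples copies of a return vector so that they sum to zero, a property called complete mixability. Wang (2015) surveys it, including the known criterion for scalar Gaussian variables. We obtain the coupling by minimizing the variance of a sum, the problem studied by Knott and Smith (2006). We pass from Gaussian vectors to stochastic integrals by the stepwise device of Song (2026, Lemma 2.4). Finite martingale trees also appear in Beiglböck and Nutz (2014), where the number of branches grows with the dimension. Our lower bounds use a random construction in the tradition of Alon, Frankl and Rödl (1985), and a dimension count familiar from positive semidefinite rank (Fawzi et al. (2015)). The tests follow the logic of proofs of retrievability (Juels and Kaliski (2007)), in which answering an unpredictable query shows that much was stored.

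Section 2 sets out the model. Section 3 gives the identification results and Section 4 the tests. Section 5 concludes. The Appendix contains the proofs.

## 2 Conditional Factor Model with Unobserved Information

In the GM model, excess returns follow

$$y_{i,t}=b_{i,t-1}'(\lambda_t+f_t)+\varepsilon_{i,t}.\tag{2.1}$$

Averaging a large cross-section against $K$ instruments removes the errors and gives portfolio excess returns $\xi_t=\Gamma_{t-1}(\lambda_t+f_t)$. The number of factors is the rank of the loading matrix $\Gamma_{t-1}$.

We consider a window $t=1,\dots,p$ over which the range $V$ of $\Gamma_{t-1}$ is constant, as happens when betas and instruments are held fixed. The case $p=1$ imposes no restriction and corresponds to GM. The econometrician observes $O_t=(\xi_t',Z_t')'$, where $Z_t$ is a possibly empty vector of predictors. Let $P$ be the law of $(O_1,\dots,O_p)$ given her observations before the window. Returns have finite second moments throughout.

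**Definition.** An *economy* generating $P$ consists of a probability $\mathbb P$, a filtration $\mathscr F_0\subset\dots\subset\mathscr F_p$, an adapted process $(O_t)$ with law $P$, and an $\mathscr F_0$-measurable subspace $V\subset\mathbb R^K$ that contains $\xi_1,\dots,\xi_p$ a.s. It has *at most $k$ factors* if $\dim V\le k$ a.s.

The filtration is the investors' information. An economy for the portfolios also gives one for the assets. Suppose that $y_{i,t}=\beta_i'\xi_t+\varepsilon_{i,t}$, with errors independent of the aggregate variables. If $J$ is an orthonormal basis of $V$, the same returns satisfy (2.1) with betas $J'\beta_i$ and $\lambda_t+f_t=J'\xi_t$.

**Assumption 1.** *There is an $\mathscr F_p$-measurable $m>0$ such that $\mathbb E[m]=1$, $\mathbb V[m]\le s^2$, and $\mathbb E[m\xi_t|\mathscr F_{t-1}]=0$ for all $t$.*

The variable $m$ is a stochastic discount factor (SDF) for the window. Its existence implies that no dynamic strategy of the investors has a Sharpe ratio above $s$ (Hansen and Jagannathan (1991), Cochrane and Saá-Requejo (2000)). Our parameter of interest is

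$$\underline k(P,s)=\min\{k:\ \text{some economy with at most $k$ factors generates $P$ and meets Assumption 1}\}.\tag{2.2}$$

Knowledge of $P$ refutes the hypothesis of at most $k$ factors exactly when $k<\underline k(P,s)$.

We count factors by the rank of the loadings, and allow their conditional variance to be singular. For $p=1$ this is immaterial. Under Assumption 1 a conditionally riskless excess return is zero, so $V$ can be replaced by the range of $\mathbb V[\xi_1|\mathscr F_0]$. For $p>1$ the upper bounds use this convention, while the lower bounds hold with or without it.

## 3 Identification of the Number of Factors

### 3.1 The exact ceiling

For $r\ge1$, let $\mathcal M_r$ be the set of laws of the vectors

$$L\int_0^1\sigma_u\,dW_u,\qquad I\preceq\sigma_u\preceq rI.\tag{3.1}$$

Here $W$ is a Brownian motion of any finite dimension in some filtration, $\sigma$ is a progressively measurable symmetric matrix process, and $L$ is any matrix known at $u=0$. The set $\mathcal M_1$ contains the centered Gaussian and Student laws. Taking $r>1$ allows skewness generated by stochastic volatility.

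**Assumption 2.** *There is a law $Q$ equivalent to $P$, with $\mathbb V_P[dQ/dP]\le s^2$, under which the conditional law of each $\xi_t$ given $O_1,\dots,O_{t-1}$ belongs to $\mathcal M_r$ a.s.*

The law $Q$ is risk-neutral for the econometrician. Volatility may change arbitrarily between periods. Representation (3.1) only describes the one-period laws, and trading takes place at integer dates. We write $\kappa=\lceil r\rceil$.

**Theorem 1.** *Fix $r\ge1$, $p\ge1$ and $s\ge0$.*

*(a) Under Assumption 2,*
$$\underline k(P,s)\le\min\{K,(\kappa+1)^p-1\},\tag{3.2}$$
*and an economy within this bound can be chosen with $m=dQ/dP$.*

*(b) For some $K$, there is a law $P$ meeting Assumption 2 with $\underline k(P,s)=(\kappa+1)^p-1$.*

For part (a), we show investors a tree of possible paths at date 0. Each node has $\kappa+1$ successors, whose returns sum to zero. Investors learn the span of the tree but not the branch that will be taken, and the original SDF still prices their strategies. Part (b) shows that no other information structure does better in general.

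Three remarks help to interpret the result.

(i) For $p=1$ the ceiling is $\lceil r\rceil$. The construction can be repeated in each period given the observed past, so a long sample does not raise it. If Assumption 2 holds with $r\le3$, for instance, the data are compatible with three conditional factors in every period, whatever rank the econometrician finds.

(ii) Exceeding $p$ factors requires asymmetry. Suppose that there are no predictors, and that $Q$ is invariant to a change of sign of any single $\xi_t$. Examples are i.i.d. Gaussian returns, and GARCH recursions driven by $\xi_t\xi_t'$ with symmetric innovations. Draw $\xi^0$ from $Q$ and independent fair signs $e_t$. Set $\xi_t=e_t\xi_t^0$ and $\mathscr F_t=\sigma(\xi^0,e_1,\dots,e_t)$, and reweight by $dP/dQ$. With $V$ the span of the $\xi^0_t$, this gives $\underline k(P,s)\le p$. For conditionally Gaussian returns, the rise from $p$ to $2^p-1$ is therefore due to the response of volatility to the sign of past returns, known as the leverage effect.

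(iii) Exceeding $p$ factors also requires the bound on $\mathbb V[m]$. If returns have a positive joint density and there are no predictors, remark (ii) applies with $Q$ i.i.d. Gaussian. It yields an arbitrage-free economy with at most $p$ factors, although the SDF may be very volatile.

### 3.2 Well-conditioned returns

The process in Theorem 1 (b) has a singular conditional variance and a very large $K$. Neither feature is needed for exponential growth.

**Theorem 2.** *Fix $r\ge1$, $s\ge0$ and $\rho>1$. There is $c=c(r,s,\rho)>0$ with the following property. For all $K$ and $p$, there is a strictly stationary process in $\mathbb R^K$, with conditional variance given its past between $I$ and $\rho^2I$, whose window law $P$ meets Assumption 2 and satisfies*

$$\underline k(P,s)\ge c\,\min\{K,(\kappa+1)^p\}.\tag{3.3}$$

Bounds (3.2) and (3.3) agree up to a constant, uniformly in $K$ and $p$. Hence the shortest window that can reveal $cK$ factors has length $\log K/\log(\kappa+1)+O(1)$. Since $\rho$ can be arbitrarily close to 1, an arbitrarily small effect of past returns on volatilities is enough.

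## 4 Finite-Sample Inference from a Single Window

Section 3 takes $P$ as known. We now use one realization of $(\xi_1,\dots,\xi_p)$. In place of Assumption 1, we bound market-timing ability in the sense of Henriksson and Merton (1981). Let $\ell_t\in\{+,-\}$ be the sign of the first portfolio return, with zero counted as positive, and let $h_t=(\ell_1,\dots,\ell_t)$.

**Assumption 3.** *For a known $\gamma\in[1/2,1)$, we have $\mathbb P(\ell_t=\ell|\mathscr F_{t-1})\le\gamma$ for both signs $\ell$ and all $t$.*

### 4.1 A computable bound

Before the window starts, the econometrician chooses a forecast of the squared returns at date $p$ for each sign history $h\in\{+,-\}^{p-1}$. Any method trained on earlier data can be used. Let $v_h\in\mathbb R^K$ be this forecast, demeaned across portfolios and scaled to unit length. Set $G=\sum_hv_hv_h'$, and let $\delta_i(G)$ be its $i$th largest eigenvalue, equal to zero for $i>K$.

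Let $R$ be the cross-sectional correlation between $v_{h_{p-1}}$ and the squared components of $\xi_p$. We set $R=0$ if those squares are all equal.

**Proposition 3.** *In any economy with at most $k$ factors that meets Assumption 3,*

$$\mathbb E[R^2|\mathscr F_0]\le\pi_k:=\gamma^{p-1}\sum_{i=1}^{k(k+1)/2}\delta_i(G).\tag{4.1}$$

*The test that rejects when $R^2>\pi_k/\alpha$ has level $\alpha$.*

No convergence rate is required of the forecasts, whose quality affects only power. If they are orthogonal and $\gamma=1/2$, the test rejects whenever $k(k+1)<\alpha R^2\,2^p$.

### 4.2 The number of dates needed

Because $G$ has rank at most $K$, bound (4.1) cannot distinguish among values of $k$ above $\sqrt{2K}$. A different statistic reaches order $K$.

**Theorem 4.** *Fix $\rho>1$ and $\alpha\in(0,1)$. Let $H_0(k)$ be the set of economies with at most $k$ factors that meet Assumption 3.*

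*(a) There is $c=c(\rho)>0$ such that the following holds for all large $K$ and*
$$p=1+\left\lceil\frac{\log(K/\alpha)}{\log(1/\gamma)}\right\rceil.$$
*There is a stationary conditionally Gaussian process, with conditional mean zero and conditional variance between $I$ and $\rho^2I$, against which a level-$\alpha$ test of $H_0(cK)$ based on $\xi_1,\dots,\xi_p$ has power at least $1-e^{-cK}$.*

*(b) For any $p$ and any $k\ge2^p-1$, every level-$\alpha$ test of $H_0(k)$ has power at most $\alpha$ against every conditionally Gaussian process with conditional mean zero and nonsingular conditional variance. If the process is i.i.d., this holds for all $k\ge p$.*

In part (a), the data matrix has rank $O(\log K)$, yet the test establishes that the loadings have rank above $cK$. For $\gamma=1/2$, part (b) shows that the window length is optimal up to an additive constant. With i.i.d. Gaussian returns, the same conclusion would need more than $cK$ dates.

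## 5 Concluding Remarks

When investors' information is unobserved, the number of factors that returns can establish is limited by the persistence of betas and by the asymmetry of returns. With unrestricted betas, any count above $\lceil r\rceil$ rests on an assumption about what investors know. With persistent betas, the leverage effect carries information about the number of factors that the rank of the data does not.

Our lower bounds and power results use constructed processes, and their constants are small. They determine what is possible, and we do not claim that equity returns attain them. We have also treated portfolio returns as free of idiosyncratic noise. An empirical application of (4.1) would need to allow for that noise and for slow drift in the factor space.

# APPENDIX

We use four standard facts.

- **(F1)** A semidefinite program with a strictly feasible point and a finite value has no duality gap, and its dual optimum is attained (Vandenberghe and Boyd (1996)).
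- **(F2)** A Borel subset of a product of Polish spaces with compact sections has a Borel projection, and a Borel selector on that projection (Kechris (1995), Theorem 18.18).
- **(F3)** If a compact convex set $C$ has dimension at most $d$ and centroid $c$, then $C-c\subset-d(C-c)$. This is due to Minkowski and Radon; see Grünbaum (1963).
- **(F4)** If $F$ is a $\lambda$-Lipschitz function of a standard Gaussian vector, then $\mathbb P(F\le\mathbb EF-x)\le e^{-x^2/(2\lambda^2)}$ for $x\ge0$.

## A Proof of Theorem 1 (a)

**Lemma 1.** *If $I\preceq\Sigma_j\preceq\kappa^2I$ for $j=0,\dots,\kappa$, there are jointly Gaussian vectors $X_j\sim N(0,\Sigma_j)$ with $\sum_jX_j=0$.*

*Proof.* Let $S=\sum_jX_j$. Minimize $\mathbb E\|S\|^2$ over the joint covariance matrices with diagonal blocks $\Sigma_j$. The feasible set is compact, and the block-diagonal matrix is strictly feasible. By (F1), there are symmetric matrices $\Theta_j$ such that the quadratic form

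$$w(x)=\Big\|\sum_jx_j\Big\|^2-\sum_jx_j'\Theta_jx_j$$

is nonnegative and $\mathbb Ew(X)=0$ at the optimum. Thus $\nabla w(X)=0$ a.s., which says that $S=\Theta_jX_j$ for every $j$.

Suppose that $\Omega=\mathbb V[S]\ne0$. Since $\Omega=\Theta_j\Sigma_j\Theta_j$ and $\Sigma_j\succ0$, each $\Theta_j$ has the same range $E$ as $\Omega$. Let $d=\dim E$, and view $\Omega$ and the $\Theta_j$ as invertible operators on $E$. The projection of $X_j$ onto $E$ is $\Theta_j^{-1}S$. Summing these projections, and taking their variances, we get

$$\sum_j\Theta_j^{-1}=I_E,\qquad I_E\preceq\Theta_j^{-1}\Omega\,\Theta_j^{-1}\preceq\kappa^2I_E.$$

Hence the singular values of $\Theta_j^{-1}\Omega^{1/2}$ lie in $[1,\kappa]$, and so do the moduli of its eigenvalues. This operator is similar to $\Omega^{1/4}\Theta_j^{-1}\Omega^{1/4}$. Its eigenvalues are therefore real and, by Sylvester's law of inertia, have the same signs as those of $\Theta_j$.

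Since $w\ge0$, the form $\sum_jx_j'\Theta_jx_j$ is nonpositive on $\{x\in E^{\kappa+1}:\sum_jx_j=0\}$, a space of dimension $\kappa d$. So at most $d$ of the $(\kappa+1)d$ eigenvalues are positive. It follows that

$$0<\mathrm{Tr}\,\Omega^{1/2}=\sum_j\mathrm{Tr}\big(\Theta_j^{-1}\Omega^{1/2}\big)\le d\cdot\kappa-\kappa d\cdot1=0,$$

a contradiction. ∎

**Lemma 2.** *For every $\mu\in\mathcal M_r$, there are vectors $X_0,\dots,X_\kappa$, each with law $\mu$, whose sum is zero.*

*Proof.* Split $[0,1]$ into $n$ equal intervals. Let $\Delta_i$ be the increment of $W$ over the $i$th interval. Let $\bar\sigma_i$ be the average of $\sigma$ over the preceding interval, with $\bar\sigma_1=I$. Then $I\preceq\bar\sigma_i^2\preceq\kappa^2I$. The resulting step process converges to $\sigma$ in mean square, so $X^{(n)}=L\sum_i\bar\sigma_i\Delta_i$ converges in law to $\mu$.

We build $\kappa+1$ copies of $(L,\bar\sigma_1,\Delta_1,\dots,\bar\sigma_n,\Delta_n)$ that share the same $L$. At step $i$, draw each copy's $\bar\sigma_i^j$ from its conditional law given $L$ and that copy's own past. Then use Lemma 1 to draw vectors $\bar\sigma_i^j\Delta_i^j\sim N(0,(\bar\sigma_i^j)^2/n)$ that sum to zero over $j$. Their joint covariance can be chosen measurably by (F2).

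Given all earlier draws, each $\Delta_i^j$ is $N(0,I/n)$. Each copy therefore has the right law, and the copies of $X^{(n)}$ sum to zero. Their joint laws are tight because the marginals converge. Any weak limit point is the required coupling. ∎

We now construct the economy.

**Step 1: the tree.** Fix a history of observations for which the $Q$-conditional law of $\xi_t$ is in $\mathcal M_r$. By Lemma 2, we can couple $\kappa+1$ copies of the conditional law of $O_t$ so that their return components sum to zero. To do so, attach to each return a predictor drawn from its conditional law. The set of these couplings is weakly compact and has a Borel graph. By (F2), we can select one measurably in the history. For the remaining histories, which form a $Q$-null set, use independent copies.

Starting from a root, apply this coupling at each node to generate its $\kappa+1$ successors, down to depth $p$. Every fixed branch of the resulting random tree $\mathcal T$ has law $Q$. Let $V$ be the span of all returns in $\mathcal T$. The successors of a node span at most $\kappa$ dimensions, so a.s.

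$$\dim V\le\kappa\sum_{j=0}^{p-1}(\kappa+1)^j=(\kappa+1)^p-1.\tag{A.1}$$

**Step 2: information and prices.** Let $j_1,\dots,j_p$ be independent and uniform on $\{0,\dots,\kappa\}$, and independent of $\mathcal T$. Call the joint probability $\mathbb Q$. Let $O_t$ be the observation at node $(j_1,\dots,j_t)$, and let $\mathscr F_t=\sigma(\mathcal T,j_1,\dots,j_t)$. Under $\mathbb Q$, the path $O$ has law $Q$. Moreover $\mathbb E_{\mathbb Q}[\xi_t|\mathscr F_{t-1}]=0$, since it is the average return over the successors of a node.

Set $m=(dQ/dP)(O)$ and $d\mathbb P=m^{-1}d\mathbb Q$. Under $\mathbb P$, the path has law $P$, so $\mathbb E[m]=1$ and $\mathbb V[m]\le s^2$. For $D\in\mathscr F_{t-1}$ we have $\mathbb E[m\xi_t1_D]=\mathbb E_{\mathbb Q}[\xi_t1_D]=0$. Thus Assumption 1 holds. ∎

## B Proofs of Theorem 1 (b) and Theorem 2

### B.1 Histories that investors cannot predict

We first construct portfolios whose best return is almost always more than $\kappa-1$ times their worst loss. Under Assumption 1, investors then cannot narrow the winner down to $\kappa$ candidates.

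**Lemma 3.** *There are positive constants $a,b,c_0,C_0$ with $a>(\kappa-1)b$, and an integer $q$, all depending only on $r$, with the following property. For every $g\ge1$, there is a vector $U\in\mathbb R^{gq}$ with identity variance and law in $\mathcal M_r$, and there are linear forms $z_\ell$, indexed by a set $\mathcal L$ of size $q^g$, such that*

$$B(U):=\big(a-\max_\ell z_\ell(U)\big)_++\big(-b-\min_\ell z_\ell(U)\big)_+$$

*satisfies $\|B(U)\|_{L^2}\le C_0e^{-c_0g}$.*

*Proof.* Let $\varphi(x)=x+(r-1)x_+$, and let $\Phi$ be the standard normal distribution function. Itô's formula gives

$$\varphi(W_1)-\mathbb E\varphi(W_1)=\int_0^1\Big[1+(r-1)\Phi\big(W_u/\sqrt{1-u}\big)\Big]dW_u.$$

The integrand lies in $[1,r]$. Let $\zeta$ be this variable divided by its standard deviation, which is at least 1.

Let $\bar a$ and $-\bar b$ be the expected maximum and minimum of $q$ independent copies of $\zeta$. The extremes of $q$ standard normals have expectations asymptotic to $\pm\sqrt{2\log q}$ and bounded variances, so $\bar a/\bar b\to r>\kappa-1$. Fix $q\geq2$ with $\bar a>(\kappa-1)\bar b$. Then choose $0<a<\bar a$ and $b>\bar b$ with $a>(\kappa-1)b$.

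Let $U$ consist of $g$ groups of $q$ independent copies of $\zeta$. A label $\ell$ selects one coordinate from each group, and $z_\ell$ averages the selected coordinates. Then $\max_\ell z_\ell(U)$ and $\min_\ell z_\ell(U)$ have means $\bar a$ and $-\bar b$. Both are $r/\sqrt g$-Lipschitz functions of the underlying normals. Integrating the tail bound (F4) proves the claim. ∎

Define

$$\eta=1-\frac{\kappa b}{a+b}\in(0,1),\qquad\epsilon_g=\frac{\sqrt{1+s^2}}{a+b}\,C_0e^{-c_0g}.$$

In the next lemma, the economy meets Assumption 1, and $U_t=A\xi_t$ has the law of $U$ for some fixed matrix $A$ and all $t$. In this appendix section, $\ell_t$ denotes the first maximizer of $z_\ell(U_t)$, and $h_j=(\ell_1,\dots,\ell_j)$. The set $\mathcal L^0$ consists of the empty history. We write $d\mathbb Q=m\,d\mathbb P$.

**Lemma 4.** *Let $0\le j<p$.*

*(a) For every $\mathscr F_0$-measurable set $H\subset\mathcal L^j$,*
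$$\mathbb Q(h_j\notin H)\ge\eta^j\,\mathbb Q\big(|H|<(\kappa+1)^j\big)-j\kappa\epsilon_g.$$

*(b) Suppose that, on an event $D\in\mathscr F_j$, the vector $U_{j+1}$ lies in an $\mathscr F_j$-measurable subspace of dimension at most $\kappa-1$. Then $\mathbb Q(D)\le\kappa\epsilon_g/\eta$.*

*Proof.* Write $B_t=B(U_t)$. Assumption 1 gives $\mathbb E_{\mathbb Q}[U_t|\mathscr F_{t-1}]=0$. The Cauchy-Schwarz inequality gives $\mathbb E_{\mathbb Q}B_t\le(a+b)\epsilon_g$.

(a) For every label, $z_\ell(U_t)\ge(a+b)1\{\ell_t=\ell\}-b-B_t$. Taking conditional expectations, we get

$$\mathbb Q(\ell_t=\ell|\mathscr F_{t-1})\le\frac{b+\mathbb E_{\mathbb Q}[B_t|\mathscr F_{t-1}]}{a+b}.\tag{B.1}$$

Let $D_t$ be the event that fewer than $(\kappa+1)^{j-t}$ elements of $H$ begin with $h_t$. On $D_{t-1}$, there are at most $\kappa$ labels $\ell$ such that $(\kappa+1)^{j-t}$ or more elements of $H$ begin with $(h_{t-1},\ell)$. This set of labels is $\mathscr F_{t-1}$-measurable, and $D_t$ occurs unless $\ell_t$ belongs to it. Hence (B.1) gives

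$$\mathbb Q(D_t)\ge\eta\,\mathbb Q(D_{t-1})-\kappa\epsilon_g.$$

Iterate, and note that $D_0=\{|H|<(\kappa+1)^j\}$ and $D_j=\{h_j\notin H\}$.

(b) Let $E$ be a fixed subspace of dimension at most $\kappa-1$. Apply (F3) to the convex hull of the restrictions of the $z_\ell$ to $E$, with centroid $c$. For $x\in E$, this gives

$$\max_\ell z_\ell(x)+(\kappa-1)\min_\ell z_\ell(x)\le\kappa\,c'x.$$

The left side therefore has nonpositive mean under every centered law carried by $E$. On $D$, this applies to the $\mathbb Q$-conditional law of $U_{j+1}$ given $\mathscr F_j$. At $x=U_{j+1}$, the left side is at least $(a+b)\eta-\kappa B_{j+1}$. Integrating over $D$ gives $\eta\,\mathbb Q(D)\le\kappa\epsilon_g$. ∎

### B.2 Proof of Theorem 1 (b)

**Step 1: the process.** Let $\mathbb R^K$ be the orthogonal sum of blocks $E_h\cong\mathbb R^{gq}$, one for each $h\in\mathcal L^j$ and $0\le j<p$. Take $U_1,\dots,U_p$ i.i.d. as in Lemma 3. Let $\xi_t$ equal $U_t$ in block $E_{h_{t-1}}$ and zero elsewhere. Then $U_t=A\xi_t$, where $A$ sums the blocks. Assumption 2 holds with $Q=P$.

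**Step 2: the count.** Suppose that an economy meeting Assumption 1 generates this law with $\dim V<(\kappa+1)^p-1$ a.s. Define the $\mathscr F_0$-measurable sets

$$H_j=\{h\in\mathcal L^j:\dim(V\cap E_h)\ge\kappa\}.$$

The blocks are orthogonal, so $\dim V\ge\kappa\sum_{j<p}|H_j|$. By the identity in (A.1), there is some $j<p$ with $\mathbb Q(|H_j|<(\kappa+1)^j)\ge1/p$.

On $\{h_j\notin H_j\}$, the return $\xi_{j+1}$ lies in $V\cap E_{h_j}$, which has dimension at most $\kappa-1$. The two parts of Lemma 4 give

$$\eta^p/p-p\kappa\epsilon_g\le\mathbb Q(h_j\notin H_j)\le\kappa\epsilon_g/\eta.$$

This is impossible once $g$ exceeds a threshold that depends only on $(r,p,s)$. Part (a) gives the matching upper bound. ∎

### B.3 Volatility patterns that no small subspace accommodates

Set $\tau=(\rho-1)/(6\rho)$, $\Lambda=\log(9/\tau)$ and $c_1=\tau^2/(8(3\Lambda+1))$. Let $\mathcal H$ be a finite set. Given signs $e_{h,i}$ for $h\in\mathcal H$ and $i\le n$, define on $\mathbb R^{2n}$

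$$T_h(y)=\frac1{\sqrt{2n}}\sum_{i=1}^ne_{h,i}\big(|y_{2i-1}|-|y_{2i}|\big),\qquad C_h=\{y\ne0:T_h(y)\ge\tau\|y\|\}.$$

Each $T_h$ is 1-Lipschitz and positively homogeneous. Let $\mathcal N_h$ be the centered Gaussian law with independent coordinates in which pair $i$ has standard deviations $(\rho,1)$ if $e_{h,i}=1$, and $(1,\rho)$ otherwise.

**Lemma 5.** *(a) For any signs, $\mathcal N_h(C_h)\ge1-e^{-n\tau^2/4}$.*

*(b) Let $N\ge1$ and $k\ge0$ be integers with $k\le c_1\min\{n,N\}$, and suppose that $\log|\mathcal H|\le c_1n$. Then the signs can be chosen so that every subspace of dimension at most $k$ meets $C_h$ for fewer than $N$ values of $h$.*

*Proof.* (a) For $Y\sim\mathcal N_h$, we have $\mathbb ET_h(Y)=(\rho-1)\sqrt{n/\pi}$ and $\mathbb E\|Y\|\le\rho\sqrt{2n}$. So $T_h(Y)-\tau\|Y\|$ has mean at least $(\rho-1)\sqrt n/4$. It is a $2\rho$-Lipschitz function of a standard Gaussian vector. By (F4), it is nonpositive with probability at most $\exp\{-n(\rho-1)^2/(128\rho^2)\}\le e^{-n\tau^2/4}$.

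(b) The case $k=0$ is trivial, and otherwise it suffices to treat subspaces of dimension exactly $k$. Draw the signs independently and uniformly. For a fixed unit vector $y$, Hoeffding's inequality shows that $T_h(y)\ge\tau/2$ with probability at most $e^{-n\tau^2/4}$.

By the volume bound, the set of $2n\times k$ matrices with orthonormal columns has a $\tau/4$-net in operator norm of size at most $e^{2nk\Lambda}$. The unit sphere of $\mathbb R^k$ has a $\tau/4$-net of size at most $e^{k\Lambda}$.

Suppose that a subspace meets $C_h$ for $N$ distinct indices $h(1),\dots,h(N)$. Approximate an orthonormal basis of it, and the coordinates of a unit vector in each intersection. This gives net points $J$ and $x_1,\dots,x_N$ with $T_{h(i)}(Jx_i)\ge\tau/2$ for all $i$. For fixed net points and indices, these $N$ events are independent. The probability that such a subspace exists is therefore at most

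$$\exp\big\{(2nk+Nk)\Lambda+N\log|\mathcal H|-Nn\tau^2/4\big\}\le\exp\big\{Nn[(3\Lambda+1)c_1-\tau^2/4]\big\}=e^{-Nn\tau^2/8}<1.\qquad∎$$

Below, $Y_t$ is a block of $2n$ coordinates of $\xi_t$. We write $H(V)$ for the set of $h$ such that the projection of $V$ onto that block meets $C_h$. It is $\mathscr F_0$-measurable: each $C_h$ is $\sigma$-compact, so the subspaces in question form a $\sigma$-compact set.

### B.4 Proof of Theorem 2

**Step 1: the process.** For large $K$, set

$$g=\lceil\sqrt K\rceil,\qquad n=\lfloor K/4\rfloor,\qquad j=\min\{p-1,\lfloor\log_{\kappa+1}K\rfloor\},$$

$$N=(\kappa+1)^j,\qquad k=\lfloor c_1\min\{n,N\}\rfloor,\qquad\mathcal H=\mathcal L^j.$$

Uniformly in $p$, we have $gq+2n\le K$ and $\log|\mathcal H|=O(\sqrt K\log K)\le c_1n$ when $K$ is large. Choose the signs by Lemma 5 (b).

Let $\xi_t$ stack three blocks that are independent given the past. The first is $U_t$, i.i.d. as in Lemma 3. The second is $Y_t\sim\mathcal N_{(\ell_{t-j},\dots,\ell_{t-1})}$. The remaining coordinates are i.i.d. standard normal. This process is strictly stationary, and its conditional variance lies between $I$ and $\rho^2I$. For every history before the window, Assumption 2 holds with $Q=P$.

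**Step 2: the count.** Suppose that an economy with at most $k$ factors generates $P$ and meets Assumption 1. Then $|H(V)|<N$ a.s. Since $\xi_{j+1}\in V$, the event $h_j\notin H(V)$ implies $Y_{j+1}\notin C_{h_j}$. Lemma 4 (a), Lemma 5 (a) and the Cauchy-Schwarz inequality give

$$\eta^j\le j\kappa\epsilon_g+\sqrt{1+s^2}\,e^{-n\tau^2/8}.$$

The left side is at least a fixed negative power of $K$, while the right side is $O(e^{-c_0\sqrt K}\log K)$. This is impossible for $K\ge K_0(r,s,\rho)$. Hence $\underline k(P,s)\ge k+1>c_1\min\{n,N\}$. Since $N\ge\min\{K,(\kappa+1)^p\}/(\kappa+1)$, bound (3.3) follows.

For $K<K_0$, take i.i.d. standard normal returns. Then $\underline k(P,s)\ge1$, and (3.3) holds provided $c\le1/K_0$. ∎

## C Proofs of Proposition 3 and Theorem 4

Here $h_{p-1}$ is the sign history of Section 4. Iterating Assumption 3 gives $\mathbb P(h_{p-1}=h|\mathscr F_0)\le\gamma^{p-1}$. Thus, for any nonnegative $\mathscr F_0$-measurable variables $\psi_h$,

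$$\mathbb E[\psi_{h_{p-1}}|\mathscr F_0]\le\gamma^{p-1}\sum_h\psi_h.\tag{C.1}$$

### C.1 Proof of Proposition 3

For $x\in V$, the vector of squared coordinates of $x$ is a linear combination of the coordinatewise products of pairs of basis vectors of $V$. After demeaning, these products span an $\mathscr F_0$-measurable subspace of dimension at most $k(k+1)/2$. Let $\Pi$ be the orthogonal projector onto it.

Then $R^2\le\|\Pi v_{h_{p-1}}\|^2$. By (C.1), $\mathbb E[R^2|\mathscr F_0]\le\gamma^{p-1}\mathrm{Tr}(\Pi G)$. Ky Fan's maximum principle bounds this trace by the sum of the $k(k+1)/2$ largest eigenvalues of $G$. Markov's inequality gives the level. ∎

### C.2 Proof of Theorem 4

**Part (a).** Set $n=N=\lfloor(K-1)/2\rfloor$, $k=\lfloor c_1n\rfloor$ and $\mathcal H=\{+,-\}^{p-1}$. Since $\log|\mathcal H|=O(\log K)$, Lemma 5 (b) applies for large $K$. Let $Y_t$ consist of coordinates $2,\dots,2n+1$ of $\xi_t$, and reject when $Y_p\in C_{h_{p-1}}$.

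Under $H_0(k)$, rejection implies $h_{p-1}\in H(V)$, and $|H(V)|<n$. By (C.1), the rejection probability is at most $n\gamma^{p-1}\le\alpha$.

For the alternative, let $Y_t\sim\mathcal N_{(\ell_{t-p+1},\dots,\ell_{t-1})}$ given the past, and let the other coordinates be independent standard normals. By Lemma 5 (a), the power is at least $1-e^{-n\tau^2/4}$. Since $n\ge K/3$ for large $K$ and $c_1\le\tau^2/4$, we can take $c=c_1/3$.

**Part (b).** Apply the construction of Appendix A with $r=1$ and $Q=P$. The two successors of each node have opposite returns, and their first coordinates are nonzero a.s. Each sign therefore has conditional probability $1/2$ for investors. The economy belongs to $H_0(2^p-1)$ and generates the same law as the alternative, so the power is at most $\alpha$. In the i.i.d. case, the economy of remark (ii) in Section 3.1 also gives each sign probability $1/2$, and it belongs to $H_0(p)$. ∎
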